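# LINEAR COMPLEMENTARITY OVER SYMMETRIC CONES: A DIRECT PROOF THAT $\mathbf Q=\mathbf Q_b$ WITHIN THE CLASS $\mathbf F$, AND CORRECTED EXISTENCE RESULTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** López, López and Ramírez showed that the classes $\mathbf Q$ and $\mathbf Q_b$ coincide among the $\mathbf F$-transformations of a symmetric cone. We prove their theorem in full, directly from the definitions, for every finite-dimensional proper cone. Their preprint also states an existence theorem for $\mathbf G^\#$-transformations. We prove that statement for polyhedral proper cones, and show that both of its parts fail on every nonpolyhedral symmetric cone. On an arbitrary proper cone, its second part holds for García's transformations that are copositive near each nonzero solution of the homogeneous problem.

**Key words:** linear complementarity problem, symmetric cone, $\mathbf Q_b$-transformation, $\mathbf F$-transformation, García's transformation, polyhedral cone.

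## 1. Introduction

Let $\mathbb V$ be a finite-dimensional real inner product space. Let $\mathcal K\subseteq\mathbb V$ be a *proper cone*, that is, a closed, convex, pointed cone with nonempty interior. For $A\subseteq \mathbb V$, write $A^+:=\{y:\langle y,x\rangle\ge0\text{ for all }x\in A\}$. Given a linear map $L:\mathbb V\to\mathbb V$ and $q\in\mathbb V$, the *linear complementarity problem* asks for a point $x$ with

$$x\in\mathcal K,\qquad L(x)+q\in\mathcal K^+,\qquad \langle L(x)+q,x\rangle=0. \tag{1}$$

We write $\mathrm{SOL}(L,\mathcal K,q)$, or briefly $\mathrm{SOL}(q)$, for its solution set. When $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra, $\mathcal K^+=\mathcal K$ and (1) is the symmetric cone problem studied by López, López and Ramírez [1]. All references to statements of [1] concern its preprint version.

The main objective of [1] is to characterize the class $\mathbf Q_b$ of maps whose solution sets are all nonempty and bounded. Following work on the orthant [2] and the semidefinite cone [3], its authors define a class $\mathbf F$. They prove that $\mathbf F\cap\mathbf S\subseteq\mathbf R_0$ and $\mathbf F\cap\mathbf Q=\mathbf F\cap\mathbf Q_b$ [1, Theorem 3.6]. (The classes are defined in Section 2.2.) Their proof constructs an infeasible problem and then applies a characterization of $\mathbf S$ by feasibility, obtained from a compact base of the cone. Boundedness is quoted from [4].

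Our first aim is a simpler proof of this theorem. We pair the vector given by the $\mathbf F$-property with the one given by the $\mathbf S$-property, as in the easy half of Ville's theorem of the alternative. This single inequality replaces the infeasible problem, the feasibility characterization and the compact base. Boundedness then follows from the standard normalization argument (see, e.g., [5, Proposition 2.1]). The proof uses no Jordan structure, self-duality or quoted theorem.

Our second aim is to settle the existence theorem [1, Theorem 4.6]. It asserts that, on a symmetric cone, every $L\in\mathbf G^\#$ satisfies:

- **(E1)** $\mathrm{SOL}(q)\ne\emptyset$ for all $q\in\mathrm{SOL}(0)^+$;
- **(E2)** $\mathrm{SOL}(q)$ is nonempty and compact for all $q\in\operatorname{int}[\mathrm{SOL}(0)^+]$.

**This second statement cannot be proved at full strength, because it is false.** We show that each of its parts holds on a symmetric cone exactly when the cone is polyhedral. We also prove (E2) on all proper cones under a stronger hypothesis on $L$. This recovers in full the equivalence of $\mathbf R_0$ and $\mathbf Q_b$ for García's transformations [1, Corollary 4.7].

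The positive existence results have close predecessors. On the orthant, (E1) and (E2) are due to Gowda and Pang [6], and an asymptotic treatment appears in [7]. The equivalence just mentioned is essentially the linear case of Karamardian's theorem [8]. For copositive maps, (E2) is known; see [5, Theorem 7.1] and [9, Theorem 4.1]. The closest negative result is that of Gowda and Seidman [10]: in finite dimension, only polyhedral cones make every feasible copositive-plus problem solvable. Our counterexample has $q$ in the interior of $\mathrm{SOL}(0)^+$, where copositive problems are always solvable. We know of no earlier counterexample to (E2) for $\mathbf G^\#$.

Section 2 collects the definitions and background. Section 3 proves the characterization theorem. Section 4 contains the existence results and the counterexamples.

## 2. Preliminaries

### 2.1. Review of cones and Euclidean Jordan algebras

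Throughout, $\mathcal K$ is a proper cone, so $\operatorname{int}(\mathcal K^+)\neq\emptyset$. We use two elementary facts.

**(P1)** If $A$ is a cone and $p\in\operatorname{int}(A^+)$, there is $c>0$ with $\langle p,x\rangle\ge c\|x\|$ for all $x\in A$. Indeed, for small $c$ we have $p-cx/\|x\|\in A^+$ for all $x\neq0$.

**(P2)** If $x\in\mathrm{SOL}(q)$ and $t>0$, then $tx\in\mathrm{SOL}(tq)$. The set $\{(q,x):x\in\mathrm{SOL}(q)\}$ is closed. Both claims are immediate from (1).

The next two classical results are needed only in Section 4.

**Theorem 2.1** (Hartman–Stampacchia [11]). *If $D\subseteq\mathbb V$ is nonempty, compact and convex and $f:D\to\mathbb V$ is continuous, then some $\bar x\in D$ satisfies $\langle f(\bar x),x-\bar x\rangle\ge0$ for all $x\in D$.*

A *Euclidean Jordan algebra* is a space $\mathbb V$ with a commutative bilinear product $\circ$ and a unit $e$ such that $x\circ(x^2\circ y)=x^2\circ(x\circ y)$ and $\langle x\circ y,z\rangle=\langle y,x\circ z\rangle$. Its *symmetric cone* $\{x^2:x\in\mathbb V\}$ is proper and self-dual [12, Theorem III.2.1].

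**Theorem 2.2** (Peirce decomposition [12, Theorems III.1.2 and IV.2.1]). *A Euclidean Jordan algebra contains nonzero idempotents $e_1,\dots,e_r$, with sum $e$ and with $e_i\circ e_j=0$ for $i\ne j$, such that it is the orthogonal direct sum of the lines $\mathbb Re_i$ and the spaces*
$$\mathbb V_{ij}:=\{x:x\circ e_i=\tfrac12x=x\circ e_j\},\qquad i<j.$$
*Moreover, $\mathbb V_{ij}\circ\mathbb V_{ij}\subseteq\mathbb Re_i+\mathbb Re_j$.*

### 2.2. Review of classes of linear transformations

For a symmetric cone, the following are exactly the definitions of [1]. A linear map $L$, with adjoint $L^\top$, belongs to:

- $\mathbf Q$ if $\mathrm{SOL}(q)$ is nonempty for every $q$;
- $\mathbf Q_b$ if $\mathrm{SOL}(q)$ is nonempty and bounded for every $q$;
- $\mathbf R_0$ if $\mathrm{SOL}(0)=\{0\}$;
- $\mathbf S$ if $L(z)\in\operatorname{int}(\mathcal K^+)$ for some $z\in\operatorname{int}(\mathcal K)$;
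- $\mathbf F$ if each $v\in\mathrm{SOL}(0)\setminus\{0\}$ admits $\chi_v\in\mathcal K$ with $\langle\chi_v,v\rangle>0$ and $L^\top(\chi_v)\in-\mathcal K^+$;
- $\mathbf G(d)$, where $d\in\operatorname{int}(\mathcal K^+)$, if $\mathrm{SOL}(\tau d)=\{0\}$ for all $\tau>0$;
- $\mathbf G$ (García's class) if $L\in\mathbf G(d)$ for some such $d$;
- $\mathbf G^\#$ if $L\in\mathbf G$ and $(L+L^\top)(v)\in\mathcal K^+$ for all $v\in\mathrm{SOL}(0)$.

## 3. Characterization of $\mathbf Q_b$-transformations within $\mathbf F$

For symmetric cones, the following statement is [1, Theorem 3.6].

**Theorem 3.1.** *Let $\mathcal K$ be a proper cone and let $L\in\mathbf F$.*

**(a)** *If $L\in\mathbf S$, then $L\in\mathbf R_0$.*

**(b)** *$L\in\mathbf Q_b$ if and only if $L\in\mathbf Q$.*

*Proof.* (a): Take $z\in\mathcal K$ with $L(z)\in\operatorname{int}(\mathcal K^+)$. A nonzero $v\in\mathrm{SOL}(0)$ would provide $\chi_v\in\mathcal K\setminus\{0\}$ with

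$$0<\langle L(z),\chi_v\rangle=\langle z,L^\top(\chi_v)\rangle\le0 .$$

Hence $\mathrm{SOL}(0)=\{0\}$.

(b): Let $L\in\mathbf Q$. Choose $d\in\operatorname{int}(\mathcal K^+)$ and $z\in\mathrm{SOL}(-d)$. Then $z\in\mathcal K$ and $L(z)\in d+\mathcal K^+\subseteq\operatorname{int}(\mathcal K^+)$, so the same inequality gives $\mathrm{SOL}(0)=\{0\}$. If $x^k\in\mathrm{SOL}(q)$ and $\|x^k\|\to\infty$, then by (P2) the unit vectors $x^k/\|x^k\|\in\mathrm{SOL}(q/\|x^k\|)$ have a cluster point in $\mathrm{SOL}(0)$, which is impossible. Thus $L\in\mathbf Q_b$. The converse holds by definition. $\square$

**Remark 3.2.** The condition $\langle\chi_v,v\rangle>0$ served only to ensure $\chi_v\ne0$. The theorem therefore holds whenever $L\in\mathbf R_0$ or some $\chi\in\mathcal K\setminus\{0\}$ satisfies $L^\top(\chi)\in-\mathcal K^+$. This hypothesis is strictly weaker than $L\in\mathbf F$. For $L(x)=(-x_1,x_3,x_3)$ and $\mathcal K=\mathbb R^3_+$, the admissible $\chi$ are the positive multiples of $(1,0,0)$, and all are orthogonal to $(0,1,0)\in\mathrm{SOL}(0)$.

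## 4. Existence results for García's transformations

### 4.1. Positive results

We truncate the cone as in Eaves [13] and in [1, 7]. The multiplier is given by a formula, so no optimality conditions are needed. We also dispense with spectral decompositions.

**Lemma 4.1.** *Let $L\in\mathbf G(d)$, and suppose that $\mathrm{SOL}(q)$ is empty or unbounded. Then there are $\theta_k\ge0$ and $x^k\in\mathrm{SOL}(q+\theta_kd)$ such that*
$$\|x^k\|\to\infty,\qquad \frac{\theta_k}{\|x^k\|}\to0,\qquad u^k:=\frac{x^k}{\|x^k\|}\to v\in\mathrm{SOL}(0)\setminus\{0\}.$$

*Proof.* If $\mathrm{SOL}(q)$ is unbounded, take $\theta_k=0$ and nonzero solutions $x^k$ with $\|x^k\|\to\infty$.

Suppose it is empty. By (P1), the set $D_k:=\{x\in\mathcal K:\langle d,x\rangle\le k\}$ is compact. Theorem 2.1 gives $x^k\in D_k$ with

$$\langle L(x^k)+q,x\rangle\ \ge\ \langle L(x^k)+q,x^k\rangle=:-k\theta_k\qquad\text{for all }x\in D_k. \tag{2}$$

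Taking $x=0$ shows that $\theta_k\ge0$. Put $y^k:=L(x^k)+q+\theta_kd$. By (2), $\langle y^k,x\rangle\ge0$ for all $x\in\mathcal K$ with $\langle d,x\rangle=k$, so $y^k\in\mathcal K^+$. Consequently,
$$0\le\langle y^k,x^k\rangle=\theta_k(\langle d,x^k\rangle-k)\le0,$$
and $x^k\in\mathrm{SOL}(q+\theta_kd)$. Since $\mathrm{SOL}(q)$ is empty, $\theta_k>0$. Hence $\langle d,x^k\rangle=k$ and $\|x^k\|\to\infty$.

In both cases, pass to a subsequence with $u^k\to v\in\mathcal K\setminus\{0\}$. By complementarity,
$$\frac{\theta_k}{\|x^k\|}=-\frac{\langle L(u^k)+q/\|x^k\|,\,u^k\rangle}{\langle d,u^k\rangle},$$
and this converges to some $\tau\ge0$. By (P2), $v\in\mathrm{SOL}(\tau d)$. Since $L\in\mathbf G(d)$ and $v\neq0$, we get $\tau=0$. $\square$

The next proof ends with the same identity as the argument in [1]. The orthogonality relations it requires come here from the pigeonhole principle.

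**Theorem 4.2.** *If $\mathcal K$ is a polyhedral proper cone and $L\in\mathbf G^\#$, then* (E1) *and* (E2) *hold.*

*Proof.* Let $q\in\mathrm{SOL}(0)^+$, and suppose that $\mathrm{SOL}(q)$ is empty or unbounded. Apply Lemma 4.1 and put $y^k:=L(x^k)+q+\theta_kd$, so that $y^k/\|x^k\|\to L(v)$.

Let $g_1,\dots,g_m$ generate $\mathcal K$. After passing to a subsequence, the set $\alpha:=\{i:\langle y^k,g_i\rangle=0\}$ does not depend on $k$. By complementarity, each $x^k$ is a combination of the $g_i$ with $i\in\alpha$. Thus $\langle y^k,x^j\rangle=\langle y^j,x^k\rangle=0$ for all $j,k$. Add these two equations, divide by $\|x^j\|$ and let $j\to\infty$:

$$0=\langle y^k,v\rangle+\langle L(v),x^k\rangle=\langle x^k,(L+L^\top)(v)\rangle+\langle q,v\rangle+\theta_k\langle d,v\rangle .$$

The three terms on the right are nonnegative, so all vanish. From $\theta_k=0$ we get $x^k\in\mathrm{SOL}(q)$, which proves (E1). From $\langle q,v\rangle=0$ and (P1) we get $q\notin\operatorname{int}[\mathrm{SOL}(0)^+]$. As solution sets are closed, this proves (E2). $\square$

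For $v\in\mathrm{SOL}(0)$, the condition $(L+L^\top)(v)\in\mathcal K^+$ says that $v$ is a stationary point of $\langle L(x),x\rangle$ on $\mathcal K$. On general cones we require each nonzero $v$ to be a local minimizer. The usual argument for copositive maps, as in [9], then applies.

**Theorem 4.3.** *Let $\mathcal K$ be a proper cone and $L\in\mathbf G$. Suppose that each $v\in\mathrm{SOL}(0)\setminus\{0\}$ has a neighborhood $U$ with $\langle L(x),x\rangle\ge0$ on $U\cap\mathcal K$. Then* (E2) *holds.*

*Proof.* If $\mathrm{SOL}(q)$ is empty or unbounded, Lemma 4.1 gives, for large $k$,
$$\langle q,u^k\rangle=-\|x^k\|\langle L(u^k),u^k\rangle-\theta_k\langle d,u^k\rangle\le0 .$$
Hence $\langle q,v\rangle\le0$, and $q\notin\operatorname{int}[\mathrm{SOL}(0)^+]$ by (P1). $\square$

In particular, [1, Corollary 4.7] is valid as stated.

**Corollary 4.4.** *Let $\mathcal K$ be a proper cone and $L\in\mathbf G$. Then $L\in\mathbf R_0\iff L\in\mathbf Q_b$.*

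*Proof.* If $L\in\mathbf R_0$, the neighborhood hypothesis of Theorem 4.3 is vacuous and $\mathrm{SOL}(0)^+=\mathbb V$. If $L\in\mathbf Q_b$, then $\mathrm{SOL}(0)$ is a bounded cone, so it equals $\{0\}$. $\square$

### 4.2. Counterexamples on nonpolyhedral symmetric cones

Let $\mathcal S^2$ be the space of real symmetric $2\times2$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and positive semidefinite cone $\mathcal S^2_+$. Put $E_1=\operatorname{Diag}(1,0)$ and $E_2=\operatorname{Diag}(0,1)$. Recall that $X,Y\in\mathcal S^2_+$ are orthogonal exactly when $XY=0$.

**Example 4.1.** Define

$$L(X):=\begin{pmatrix}-c&-b\\-b&a\end{pmatrix}\qquad\text{for}\qquad X=\begin{pmatrix}a&b\\b&c\end{pmatrix}.$$

Then $\langle L(X),X\rangle=-2b^2$. If $X\in\mathrm{SOL}(Q)$, the $(1,2)$ entry of the equation $X(L(X)+Q)=0$ reads

$$aQ_{12}+bQ_{22}=0. \tag{3}$$

*(i) $L\in\mathbf G(I)$.* Let $X\in\mathrm{SOL}(\tau I)$ with $\tau>0$. By (3), $b=0$. Complementarity then gives $\tau(a+c)=0$, so $X=0$.

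*(ii) $L\in\mathbf G^\#$.* If $X$ and $L(X)$ both lie in $\mathcal S^2_+$, then $c=0$ and hence $b=0$. Since $L(E_1)=E_2$, it follows that $\mathrm{SOL}(0)=\mathbb R_+E_1$. Also $L^\top(E_1)=-E_2$, so $(L+L^\top)(E_1)=0$. Note that
$$\operatorname{int}[\mathrm{SOL}(0)^+]=\{Q:Q_{11}>0\}.$$

*(iii) Existence fails at an interior point.* Take $Q'=\begin{pmatrix}1&1\\1&0\end{pmatrix}$. By (3), a solution has $a=0$, and hence $b=0$. But then $L(X)+Q'$ has determinant $-1$. Thus $\mathrm{SOL}(Q')=\emptyset$.

*(iv) Boundedness fails at an interior point.* For every $t\in\mathbb R$, the matrices
$$X_t=\begin{pmatrix}2t^2&t\\t&1/2\end{pmatrix},\qquad L(X_t)+E_1=\begin{pmatrix}1/2&-t\\-t&2t^2\end{pmatrix}$$
are positive semidefinite and orthogonal. Thus $\mathrm{SOL}(E_1)$ is unbounded.

This example can be placed inside every nonpolyhedral symmetric cone.

**Theorem 4.5.** *For a symmetric cone $\mathcal K$, the following are equivalent:*

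**(a)** *$\mathcal K$ is polyhedral;*

**(b)** *every $L\in\mathbf G^\#$ satisfies* (E1)*;*

**(c)** *every $L\in\mathbf G^\#$ satisfies* (E2)*.*

*Proof.* By Theorem 4.2, (a) implies (b) and (c). Assume that $\mathcal K$ is not polyhedral. We construct one map that violates both.

*Step 1: a copy of $\mathcal S^2$.* If all the spaces $\mathbb V_{ij}$ of Theorem 2.2 were zero, $\mathcal K$ would be generated by $e_1,\dots,e_r$. So we may assume that there is $u\in\mathbb V_{12}\setminus\{0\}$. Write $u^2=\lambda_1e_1+\lambda_2e_2$. The identity $u\circ(u^2\circ e_1)=u^2\circ(u\circ e_1)$ gives $\lambda_1/2=(\lambda_1+\lambda_2)/4$, so $\lambda_1=\lambda_2$. Moreover,
$$\lambda_i\|e_i\|^2=\langle u^2,e_i\rangle=\tfrac12\|u\|^2>0\qquad(i=1,2).$$
Rescale $u$ so that $u^2=e_1+e_2$. Multiplying the inner product by a positive constant changes no solution set, dual cone or adjoint. We may therefore assume that $\|e_1\|=\|e_2\|=1$ and $\|u\|^2=2$.

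The map $J(X):=ae_1+bu+ce_2$ is then a linear isometry of $\mathcal S^2$ into $\mathbb V$, and $J(X)^2=J(X^2)$. Hence $J(\mathcal S^2_+)\subseteq\mathcal K$. By self-duality of both cones, $J^\top(\mathcal K)\subseteq\mathcal S^2_+$.

*Step 2: transfer of solutions.* With $L$ from Example 4.1, put
$$\widehat L:=JLJ^\top+\mathrm{Id}-JJ^\top .$$
We claim that, for $Q\in\mathcal S^2$ and $h\in\mathcal K$ with $J^\top(h)=0$,

$$\mathrm{SOL}(\widehat L,\mathcal K,J(Q)+h)=J\big(\mathrm{SOL}(L,\mathcal S^2_+,Q)\big). \tag{4}$$

The inclusion $\supseteq$ follows from $\widehat LJ=JL$ and Step 1. Conversely, let $x$ belong to the left side, and put $y:=\widehat L(x)+J(Q)+h$ and $X:=J^\top(x)$. Both $X$ and $J^\top(y)=L(X)+Q$ lie in $\mathcal S^2_+$, and
$$0=\langle x,y\rangle=\langle X,L(X)+Q\rangle+\|x-J(X)\|^2+\langle x,h\rangle .$$
All three terms are nonnegative. So $X\in\mathrm{SOL}(L,\mathcal S^2_+,Q)$ and $x=J(X)$, proving (4).

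*Step 3: conclusion.* Taking $Q=\tau I$ and $h=\tau(e-e_1-e_2)$ in (4) shows that $\widehat L\in\mathbf G(e)$. Taking $Q=0$ and $h=0$ gives $\mathrm{SOL}(\widehat L,\mathcal K,0)=\mathbb R_+e_1$. Since $(\widehat L+\widehat L^\top)(e_1)=J(L+L^\top)(E_1)=0$, we have $\widehat L\in\mathbf G^\#$.

Both $J(Q')$ and $J(E_1)$ have inner product $1$ with $e_1$, so they lie in the interior of $(\mathbb R_+e_1)^+$. By (4), the first has an empty solution set and the second an unbounded one. Thus (b) and (c) fail. $\square$

**Remark 4.6.** The step of [1] that fails is its Lemma 4.1(d), which would give $\langle y^k,v\rangle=0$ along a subsequence. In Example 4.1(iv), with $x^k=X_k$ and $\theta_k=0$, we have $v=E_1$ and $\langle y^k,v\rangle=1/2$ for every $k$. The proof of that lemma uses $\operatorname{tr}(y\circ z)\le\sum_i\lambda_i(y)\lambda_i(z)$. This inequality needs similarly ordered eigenvalues, whereas the lists used there have disjoint supports. The same sequence contradicts [1, Proposition 4.5], since the asymptotic direction $E_1$ has positive inner product with $q=E_1$.

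Finally, the hypotheses of Theorem 4.3 do not imply (E1).

**Example 4.2.** On $\mathcal S^2$, let $L(X)=X_{11}E_1$. Then $\langle L(X),X\rangle\ge0$ for all $X$, so $L\in\mathbf G(I)$ and Theorem 4.3 applies. Here $\mathrm{SOL}(0)=\mathbb R_+E_2$, so $Q=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ lies in $\mathrm{SOL}(0)^+$. But $L(X)+Q$ always has determinant $-1$, and hence $\mathrm{SOL}(Q)=\emptyset$.
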